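# On the dynamics of three-layer neural networks: complete condensation onto a three-layer teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small initialization is believed to help generalization because it makes a wide network condense into a narrow one. For nonlinear networks with two hidden layers, the existing theory of condensation describes the beginning of this process. We follow it until the target is recovered. A wide, fully connected three-layer tanh network is trained by gradient flow from Gaussian initialization. The data are finitely many samples of a narrow three-layer teacher, whose $k$ outer neurons share one weakly coupled inner neuron. We prove that training passes through $k+1$ blow-ups, each of which produces one neuron of the teacher in the correct layer. Every other neuron stays small. The test error falls to a negative power of the width, even when the width is exponential in a power of the sample size.

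## 1. Introduction

The scale of initialization decides what kind of solution gradient descent finds. Under small initialization, the neurons of a wide network align along a few directions [2, 3, 4]. This is called condensation. Its appeal is that a condensed network behaves like a narrow one [5], and a narrow network can be learned from few samples.

Chen and Luo [1] study condensation in three-layer networks. They derive an effective dynamics near the origin, prove that it blows up, and obtain condensation under a final stage condition. That dynamics sees only the linear part of the activation, and it loses validity when the loss starts to fall. It therefore leaves the motivating question open. Does a wide three-layer network turn into the narrow network that generated its data?

We answer this question for a class of teachers

$$f^*(x)=\sum_{l=1}^k a_l^*\,\sigma\big(u_l^*\cdot x+s\,b_l^*\,\sigma(v^*\cdot x)\big),\qquad \sigma=\tanh. \tag{1.1}$$

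The second layer of the teacher has $k$ neurons. Its first layer has one nonlinear neuron and $k$ linear units. The student has no linear units or skip connections. All its layers are trained together, at the same rate and without regularization. Our contributions are the following.

1. After an initial condensation, exactly $k$ neurons of the second layer grow, one at a time, and become the outer neurons. We identify these neurons and their times from the initialization (Theorem 4.3).
2. These neurons open a path for the gradient into the first layer. A new effective dynamics appears there, and exactly one neuron blows up (Propositions 5.1 and 5.2).
3. That neuron becomes the inner neuron. The teacher's weights and function are recovered up to $m^{-1/3}$, where $m$ is the width of the second layer. No other neuron in either layer exceeds this size (Theorem 5.3).

Nothing is assumed about the trajectory, but the teacher and the scales are restricted. The teacher's directions are nearly orthogonal, $s$ and $|v^*|$ are small, and the inner neuron has no main effect. The accuracy is a high power of $s$ or better, so the composition itself is learned. Unlike in [1], the three layers have different initial variances. General teachers, a common variance and the limit $t\to\infty$ remain open.

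Section 2 reviews earlier work. Section 3 gives the setting and basic estimates. Sections 4 and 5 treat the second and the first layer.

## 2. Related Works

Initial condensation in two-layer networks was analyzed in [2, 3, 4]. For deeper networks, [1, 6, 7, 8] study the escape from the origin. Later plateaus are the subject of the saddle-to-saddle picture, proposed for linear networks in [9, 10] and for two-layer networks in [11].

For two-layer teachers, the plateau before specialization goes back to Saad and Solla [12]. Ren et al. [14] prove that orthogonal teacher neurons are learned one at a time, for even activations of information exponent above two and a 2-homogeneous student. See also [13, 15], and [16] for two ReLU neurons. Section 4 borrows from [13, 14] the idea of a race between solutions of $\dot z=z^2$, in which the winner removes its direction from the residual.

The guarantees for compositional targets that we know of use layer-wise training [18, 19], or a special architecture with added regularizers [17]. To our knowledge, recovery of the neurons of a three-layer teacher by an unmodified overparameterized network has not been proved before.

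Our conservation laws are those of linear networks [20]. Proposition 4.1 uses a classical argument on Chebyshev systems [21]. The energy inequality in Proposition 5.2 is modelled on the blow-up proof in [1].

## 3. Preliminaries

### 3.1. Notations

The Euclidean and Frobenius norms are written $|\cdot|$. The input $x\sim\mathcal N(0,I_d)$ has coordinates $x_0,\dots,x_{d-1}$ in an orthonormal basis $(e_p)$, and $Z\sim\mathcal N(0,1)$. The average over $n$ independent inputs is $\mathbb E_n$, with norm $\|\cdot\|_n$. Put

$$\chi(z)=\sigma(z)-z=-\tfrac13z^3+\tfrac2{15}z^5+\cdots,\qquad \psi_u(x)=\sigma(u\cdot x)-\mathbb E\sigma'(|u|Z)\,u\cdot x .$$

Thus $\psi_u$ is orthogonal to linear functions. A function of $x$ is $O(\epsilon)$ if it is bounded by $C\epsilon(1+|x|)^C$. The *length* of a piece of trajectory is $\int|\dot\theta|\,dt$.

### 3.2. Problem Formulation

The student and its training are

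$$f_\theta(x)=a^{\mathsf T}\sigma(W\sigma(Vx)),\qquad \dot\theta=-\nabla R(\theta),\qquad R=\tfrac12\mathbb E_n(f_\theta-f^*)^2 .$$

The matrix $V\in\mathbb R^{M\times d}$ has rows $v_j$. The matrix $W\in\mathbb R^{m\times M}$ has rows $W_i$ and columns $W^j$. The initial entries are independent, with

$$V_{jp}\sim\mathcal N(0,1/M),\qquad W_{ij}\sim\mathcal N(0,\varepsilon^2),\qquad a_i\sim\mathcal N(0,\Lambda/m).$$

**Assumption 3.1 (teacher).** Fix $2\le k<d$, numbers $a_l^\circ,\rho_l>0$ for $1\le l\le k$, a nonzero $b^\circ\in\mathbb R^k$, and $\rho_0>0$. The parameters $a_l^*,u_l^*,b_l^*,v^*$ lie within $s$ of $a_l^\circ,\rho_le_l,b_l^\circ,\rho_0e_0$. Define the positive numbers

$$\nu_l=a_l^\circ\rho_l\,\mathbb E\sigma'(\rho_lZ),\qquad \lambda_l=-a_l^\circ\rho_l^3\,\mathbb E\sigma'''(\rho_lZ),\qquad \kappa_l=\nu_l\lambda_l .$$

We require:

1. $\kappa_1>\dots>\kappa_k$.
2. $\sum_l a_l^\circ b_l^\circ\,\mathbb E\sigma'(\rho_lZ)=0$.
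3. $\rho_0\le\bar\rho$, where $\bar\rho>0$ depends only on the other fixed data.

Condition 2 says that, to first order in $s$, the inner neuron acts only through its interaction with the outer neurons.

**Assumption 3.2 (scales with exponent $K$).** We have $m\ge3$ and

$$\Lambda\ge(\log m)^K,\qquad \Lambda^3\le M/m\le s^{-1/K},\qquad \min(m,n)\ge s^{-K},\qquad 0\le\varepsilon\le M^{-2}.$$

*Remark 3.3.* For small $s$, one may take $n=\lceil s^{-K}\rceil$, $\Lambda=s^{-1/(4K)}$ and $M=\lceil\Lambda^3m\rceil$. The same sample size then serves all widths $s^{-K}\le m\le\exp(s^{-1/(4K^2)})$.

Our theorems say that for each tolerance $\vartheta\in(0,1)$, some $K$ suffices. It is enough to prove their conclusions along any sequence of instances with $K\to\infty$. Write $L=\log m$. Along such a sequence,

$$L=\Lambda^{o(1)},\qquad \Lambda,\ M/m=s^{-o(1)},\qquad s^{-1}=\min(m,n)^{o(1)} .$$

Constants may depend on $\vartheta$ and on the fixed data. The symbol $\tilde O$ hides powers of $L$. The letter $\delta$ stands for any quantity that is $O(\Lambda^{-c})$ for some constant $c>0$, so $\tilde O(\delta)=\delta$. When we assume bounds and then improve them, the usual continuity argument is meant.

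Since $\sigma$ is odd, we may change signs and relabel so that $\bar a_i=a_i(0)$ is positive and decreasing in $i$. We redefine $\Lambda=\sum_{i>k}\bar a_i^2$, which changes it by a factor $1+o(1)$. Put

$$\xi_i=\bar a_i/\bar a_1,\qquad \pi_i=\bar a_i^2/\Lambda,\qquad T=\Lambda/\bar a_1^2 .$$

With probability at least $1-\vartheta/2$, the following hold.

- **(E1)** $|\mathbb E_n\varphi-\mathbb E\varphi|\lesssim n^{-c}$ uniformly over all $\varphi$ with $\varphi,\nabla\varphi=O(1)$. This follows by applying Chebyshev's inequality to the cells of a grid of mesh $n^{-c'}$ in $[-\log n,\log n]^d$.
- **(E2)** $V(0)=\mathsf O+\delta$, where $\mathsf O$ has orthonormal columns $o_p$. Also $\max_j|v_j(0)|^2\le(2+o(1))\log M/M$ and $\sum_j|v_j(0)|^6=O(M^{-2})$. For each $c>0$, at most $M^{1-c'}$ indices have $|v_j(0)|^2\ge c\log M/M$. All rows and columns of $W(0)$ are $O(M^{-3/2})$.
- **(E3)** $T\sim m/(2L)$, $\xi_{k+1}=1-o(1)$, and $\xi_l^2-\xi_{l+1}^2\ge c/L$ for $l\le k$. Also $\sum_{i>k}\pi_i\xi_i^2=O(1/L)$ and $\sum_{\xi_i>1/2}\pi_i\le m^{-c}$.

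The last two items are standard facts about Gaussian tails and order statistics.

### 3.3. Conservation Laws and Plateaus

Define

$$r=f^*-f_\theta,\quad g=\mathbb E_n[rx],\quad h_i=W_i\cdot\sigma(Vx),\quad u_i=V^{\mathsf T}W_i,\quad D_i=a_i\sigma'(h_i).$$

Let $\Gamma$ be the matrix with rows $\gamma_i=\mathbb E_n[rD_ix]$. The neurons of the two layers are $y_j=(v_j,W^j)$ and $y_i'=(a_i,W_i)$. Their nonlinearity is measured by

$$Y^2=\sum_j|y_j|^6,\qquad Y_l^2=\sum_{i>l}|y_i'|^2|W_i|^4 .$$

For example, $h_i=u_i\cdot x+O(|W_i|Y)$. Splitting $\sigma(z)=z+\chi(z)$ gives the exact equation

$$\dot y_j=\mathcal Gy_j+\nabla\mathcal E(y_j),\qquad \mathcal G(v,w)=(\Gamma^{\mathsf T}w,\Gamma v),\qquad \mathcal E(v,w)=\mathbb E_n\big[r\,(w\cdot D)\,\chi(v\cdot x)\big]. \tag{3.1}$$

Here $r$ and $D$ are held fixed in the gradient. The norm $\|r\|_n$ is nonincreasing and bounded, and $|\nabla\mathcal E(y)|\lesssim|a|\,\|r\|_n|y|^3$. If $V^{\mathsf T}V\succeq I/2$, the $W$-component of (3.1) gives

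$$|\Gamma|^2\lesssim|\dot\theta|^2+\sum_j|\nabla\mathcal E(y_j)|^2 . \tag{3.2}$$

**Proposition 3.4 (approximate conservation laws).** Let $J=\operatorname{diag}(I_d,-I_m)$. Then

$$\Big|\frac{d}{dt}\,y_i^{\mathsf T}Jy_j\Big|\lesssim|a|\,\big(|y_i|^3|y_j|+|y_i||y_j|^3\big).$$

The same holds for the $y_i'$, with $J=\operatorname{diag}(1,-I_M)$ and with $|V|^3$ in place of $|a|$.

*Proof.* The matrix $J\mathcal G$ is antisymmetric, so only $\nabla\mathcal E$ contributes. In the second layer, put $\mathsf g=\mathbb E_n[r\sigma(Vx)]$. Then $\dot y_i'=(W_i\cdot\mathsf g,\ a_i\mathsf g)+O(|V|^3|y_i'|^3)$, and the linear part again cancels. ∎

By Gaussian integration by parts, $\mathbb E[\sigma(u\cdot x)\sigma(u'\cdot x)]$ is a function of the covariances with bounded derivatives of all orders. It is odd in $u\cdot u'$. Removing its linear term gives

$$\mathcal K(u,u'):=\mathbb E[\psi_u\psi_{u'}]=(u\cdot u')^3\,\mathsf k(|u|^2,|u'|^2,u\cdot u'), \tag{3.3}$$

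where $\mathsf k$ is smooth and $\mathsf k(0,\rho^2,0)=-\frac13\mathbb E\sigma'''(\rho Z)$.

The next two propositions assume the following conditions:

$$\begin{gathered}|V|,|W|,|a_1|,\dots,|a_k|=O(1),\qquad V^{\mathsf T}V\succeq I/2,\qquad \sum_{i>k}a_i^2\asymp\Lambda,\\ \sum_{i>k}|W_i|^2=o(1),\qquad \sqrt\Lambda\,\big(Y+\max_{i>k}|W_i|^2\big)=o(1).\end{gathered}\tag{S}$$

**Proposition 3.5 (linear residual).** Assume (S). Put $\Omega=1+\sum_{i>k}|a_i||W_i|$ and $P^2=\sum_{i>k}|\dot W_i-a_iVg|^2$. Let $\Sigma=\mathbb E_n[xx^{\mathsf T}]$ and $|g|_*^2=g^{\mathsf T}\Sigma^{-1}g$. Then

$$\frac d{dt}|g|_*\le-c\Lambda|g|+C\Omega|\dot\theta|+C\sqrt\Lambda\,P .$$

*Proof.* The chain rule and (S) give $\dot f_\theta=\sum_{i>k}a_i\dot W_i\cdot Vx+O(\Omega|\dot\theta|)$. Hence

$$\dot g=-\Big(\sum_{i>k}a_i^2\Big)\Sigma V^{\mathsf T}Vg+O(\Omega|\dot\theta|+\sqrt\Lambda P).$$

Take the inner product with $\Sigma^{-1}g$. ∎

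For $0\le l\le k$, we compare the student with a network that has $l$ nonlinear neurons:

$$F_\mu=\beta\cdot x+\sum_{i\le l}a_i\sigma(u_i\cdot x),\qquad \beta=\sum_{i>l}a_iu_i,\qquad \mu=(\beta,(a_i,u_i)_{i\le l}).$$

Put $\Delta=f_\theta-F_\mu$, $\mathbf q=\mathbb E_n[r\nabla_\mu F]$ and $\mathbf p=\mathbb E_n[r\nabla_\theta\Delta]$. Then $\dot\theta=(\partial_\theta\mu)^{\mathsf T}\mathbf q+\mathbf p$. Under (S), comparison with (3.1) and with $\dot a_i=\mathbb E_n[r\sigma(h_i)]$ gives

$$\begin{aligned}|\mathbf p|^2&\lesssim\|r\|_n^2Y^2+\sum_j|\nabla\mathcal E(y_j)|^2+\sum_{i>l}\Big(|\mathbb E_n r\chi(h_i)|^2+a_i^2|\mathbb E_n r\chi'(h_i)x|^2\Big)\\&\lesssim\|r\|_n^2(\sqrt\Lambda Y+Y_l)^2 .\end{aligned}\tag{3.4}$$

The same computation shows that $\Delta$ and $\nabla_\theta\Delta$ are $O(\sqrt\Lambda Y+Y_l)$. Let $\mu^\circ$ be the point with $(a_i,u_i)=(a_i^\circ,\rho_ie_i)$ and $\beta=\sum_{l<p\le k}\nu_pe_p$.

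**Proposition 3.6 (plateau).** Suppose that (S) and $Y_l=o(1)$ hold on an interval starting at $t_0$, and that $\mu(t_0)=\mu^\circ+o(1)$. Put $X=\sqrt\Lambda|g|+|\mathbf q|$. On that interval, $\mu=\mu^\circ+O(s+\|\Delta\|_n+|\mathbf q|)$ and

$$X(t)+|\dot\theta(t)|\lesssim X(t_0)e^{-c(t-t_0)}+\sup_{[t_0,t]}|\mathbf p| .$$

*Proof.* At $s=0$, the population loss of $F_\mu$ is half the square of its linear residual, plus

$$\mathcal N_l=\tfrac12\mathbb E\bar r^2,\qquad \bar r=\sum_{p=1}^ka_p^\circ\psi_{\rho_pe_p}-\sum_{i\le l}a_i\psi_{u_i}. \tag{3.5}$$

By (3.3), the cross terms between different directions vanish to third order at $\mu^\circ$. So $\mu^\circ$ is critical, and the Hessian of $\mathcal N_l$ is block diagonal. Each block is the Gram matrix of the linearly independent functions $\psi_u$ and $a\,\partial_{u_p}\psi_u$. Thus $\mu^\circ$ is a nondegenerate minimum.

By (E1), for frozen $\Delta$ the function $\frac12\|F_\mu+\Delta-f^*\|_n^2$ is strongly convex near $\mu^\circ$. Its minimizer is $\mu^\circ+O(s+\|\Delta\|_n)$. Let $e$ be the excess of $R$ over this minimum, so that $e\asymp|\mathbf q|^2$.

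By the envelope theorem, the minimum value has time derivative $-\hat{\mathbf p}\cdot\dot\theta$. Here $\hat{\mathbf p}$ is $\mathbf p$ computed with the residual at the minimizer, so $\hat{\mathbf p}=\mathbf p+o(|\mathbf q|)$. Also, (S) gives $|(\partial_\theta\mu)^{\mathsf T}\mathbf q|\asymp X$. Therefore

$$\dot e=-|\dot\theta|^2+\hat{\mathbf p}\cdot\dot\theta\le-cX^2+C|\mathbf p|^2 .$$

This yields $|\mathbf q(t)|\lesssim|\mathbf q(t_0)|e^{-c(t-t_0)}+\sup|\mathbf p|$, which keeps $\mu$ near $\mu^\circ$.

Finally, $|\dot\theta|\lesssim X+|\mathbf p|$, $\Omega=o(\sqrt\Lambda)$ and $P\le|\mathbf p|$. Proposition 3.5 becomes $\frac d{dt}|g|_*\le-c\Lambda|g|+C\sqrt\Lambda(|\mathbf q|+|\mathbf p|)$, which bounds $\sqrt\Lambda|g|$. ∎

## 4. Condensation of the Second Layer

We first study two reduced systems. One describes a single large neuron, and the other decides which neuron becomes large.

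**Proposition 4.1 (single neuron).** Let $a^\circ,\rho^\circ>0$ and $N(a,\rho)=\frac12\mathbb E(a\psi_{\rho e_1}-a^\circ\psi_{\rho^\circ e_1})^2$. Consider

$$\dot a=-\partial_aN,\qquad \dot\rho=-\sqrt{1+4\rho^2}\,\partial_\rho N .$$

Every solution that starts in $\{a>0,\ \rho>0,\ N<N(0,0)\}$ converges exponentially to $(a^\circ,\rho^\circ)$. The convergence is uniform on compact subsets.

*Proof.* The region is invariant because $N$ decreases. Write $\mathcal K(\rho,\rho')$ for the kernel on the axis, and $\mathcal K_1$ for its derivative in the first argument. Put

$$A(\rho)=a^\circ\,\mathcal K(\rho,\rho^\circ)/\mathcal K(\rho,\rho),\qquad U(\rho)=a^\circ\mathcal K_1(\rho,\rho^\circ)-A\,\mathcal K_1(\rho,\rho).$$

The system reads

$$\dot a=\mathcal K(\rho,\rho)(A-a),\qquad \dot\rho=a\sqrt{1+4\rho^2}\,\big[U+(A-a)\mathcal K_1(\rho,\rho)\big].$$

**Step 1: $U$ has the sign of $\rho^\circ-\rho$.** Let $\mathsf h_\rho(z)=\sigma(\rho z)/z$. Then $\mathcal K(\rho,\rho')$ is the covariance of $\mathsf h_\rho$ and $\mathsf h_{\rho'}$ under the law proportional to $z^2e^{-z^2/2}$ on $(0,\infty)$.

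The function $-\sigma''(e^t)$ is strictly log-concave. Indeed, with $z=e^t$, its logarithmic derivative $2z/\sinh2z-2z\tanh z$ is decreasing. Taking primitives preserves this property. Hence

$$-\mathsf h_1'(z)=z^{-2}\int_0^z-\zeta\sigma''(\zeta)\,d\zeta$$

is positive and strictly log-concave in $\log z$. It follows that $\partial_\rho\mathsf h_\rho'/\mathsf h_\rho'$ is strictly monotone in $z$, and so is $\mathsf h_{\rho^\circ}'/\mathsf h_\rho'$ when $\rho\ne\rho^\circ$.

Suppose $U(\rho)=0$ with $\rho\ne\rho^\circ$. Center $a^\circ\mathsf h_{\rho^\circ}-A\mathsf h_\rho$ and call the result $q$. It is orthogonal to $1$, $\mathsf h_\rho$ and $\partial_\rho\mathsf h_\rho$. It has at most two zeros, because $q'$ has at most one.

Now $\partial_\rho\mathsf h_\rho$ is a strictly convex or concave function of $\mathsf h_\rho$. So some nonzero combination of the three functions changes sign exactly where $q$ does. This contradicts orthogonality.

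Finally, $U$ is a positive multiple of the derivative of the correlation between $\mathsf h_\rho$ and $\mathsf h_{\rho^\circ}$. That correlation is maximal at $\rho^\circ$, which fixes the sign.

**Step 2: the orbit is precompact.** The function $A$ tends to infinity at $0$ and is bounded at infinity. So there are arbitrarily small $\rho_-$ with $A(\rho_-)=\max_{\rho\ge\rho_-}A$. Since $\mathcal K_1(\rho,\rho)>0$ for small $\rho$, the set $\{\rho\ge\rho_-,\ a\le A(\rho_-)\}$ is invariant.

For large $\rho$ we have $U<0$, $\mathcal K(\rho,\rho)\ge c$ and $\mathcal K_1=O(\rho^{-2})$. Hence

$$\dot\rho\le C|A-a|/\rho,\qquad \tfrac d{dt}|A-a|\le-c|A-a|+C|\dot\rho| .$$

Suppose $\rho$ goes from $\rho_+$ to $\rho_++1$ while staying above $\rho_+$. Its total variation $\mathcal V\ge1$ then satisfies $\mathcal V\le2\int(\dot\rho)_+\le C(1+\mathcal V)/\rho_+$. This is impossible for large $\rho_+$.

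By Step 1, the only critical point in the region is $(a^\circ,\rho^\circ)$. It is a nondegenerate minimum, and the claim follows. ∎

**Proposition 4.2 (race in the second layer).** Consider

$$\frac{dz_i}{d\tau}=\xi_i^2z_i^2-\bar z,\qquad \bar z=\sum_{j>k}\pi_j\xi_j^2z_j^2,\qquad z_i(0)=1 .$$

For $l\le k$, stop $z_l$ at the time $\tau_l$ when it reaches $L^4$. Then $\tau_1\le\dots\le\tau_k$, and each is $1+o(1)$. On $[0,\tau_l]$ we have $\frac12\le z_i\le\min(z_l,CL)$ for $i>l$. Moreover, $\int_0^{\tau_l}z_l\,d\tau=O(\log L)$.

*Proof.* Assume $\bar z\le1/16$ and $\tau\le2$, so that $z_i\ge1/2$. By comparison, $z_i$ decreases with $i$. From $(1/z_i)'=-\xi_i^2+\bar z/z_i^2$ we get, for $i>l$,

$$1/z_i\ge\max\{1-\tau,\ (\xi_l^2-\xi_i^2)\tau\}\ge(\xi_l^2-\xi_i^2)/2 .$$

By (E3), this gives $z_i\le CL$, and $z_i\le C$ when $\xi_i\le1/2$. Hence $\bar z=O(1/L)$. Thus $(1/z_l)'=-1+o(1)$, which proves the remaining claims. ∎

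Define $t_l'=T\tau_l/\kappa_l$ and $t_l=t_l'+T/L^3$. Then $t_1'<t_1<t_2'<\dots<t_k$. Call neuron $l\le k$ *awake* after time $t_l'$. A second-layer neuron that is not awake is *dormant*.

**Theorem 4.3 (condensation of the second layer).** Suppose that Assumption 3.1 holds, and let $\vartheta\in(0,1)$. There is $K$ such that, under Assumption 3.2, the following hold on $[0,t_k]$ with probability at least $1-\vartheta$.

1. At $t=1$, $W$ is within relative error $\vartheta$ of the rank-one matrix $\Lambda^{-1}a(0)\big(V(0)\sum_l\nu_le_l\big)^{\mathsf T}$.
2. The times $t_l'$ and $t_l$ are within a factor $1\pm\vartheta$ of $m/(2\kappa_l\log m)$.
3. Before $t_l'$, the neuron with the $l$-th largest $|a_i(0)|$ has size at most $m^{-1/3}$. After $t_l$, it satisfies $|a_l-a_l^*|+|u_l-u_l^*|\le\vartheta$.
4. All other neurons of both layers have size at most $m^{-1/3}$.

*Proof.* Put $\mathsf W_i=\Lambda W_i/\bar a_1$. We assume (S) and the following bounds, and then improve them:

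$$\begin{gathered}|y_j|\le L/\sqrt M\ \text{ for all } j,\qquad |\mathsf W_i|\le L^2\ \text{ for } i>k,\\ |\mathsf W_i|\le L^5\ \text{ and }\ |a_i-\bar a_i|\le\bar a_1/\Lambda\ \text{ for dormant } i.\end{gathered}\tag{4.1}$$

**Step 1: reduced equations.** By (4.1), $Y=\tilde O(1/M)$ and $\Omega=\tilde O(1)$. Also $P\lesssim\sqrt\Lambda\,(Y+\max_{i>k}|W_i|^2)=\tilde O(1/(T\sqrt\Lambda))$, and $|\dot\theta|\lesssim\sqrt\Lambda|g|+\Omega$. Proposition 3.5 gives

$$|g(t)|\le Ce^{-c\Lambda t}+\tilde O(1/\Lambda),\qquad \Lambda\int_0^t|g|=\tilde O\Big(1+\int_0^t|\dot\theta|\Big). \tag{4.2}$$

With (3.4) for $l=0$, the first bound shows that the length on $[0,1]$ is $\delta$. Since $M\ge\Lambda^3m$, Proposition 3.4 gives

$$VV^{\mathsf T}-W^{\mathsf T}W=\mathsf O\mathsf O^{\mathsf T}+\delta . \tag{4.3}$$

Suppose that $t\ge1$ and that $l$ neurons are awake. With $\bar r$ as in (3.5), $r-\bar r$ is a linear function plus $O(s)$. By (4.2) and (E1), it is $\tilde O(1/\Lambda)$. Put $G(u)=\mathbb E[\bar r\psi_u]$. Then

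$$\begin{aligned}\dot a_i&=G(u_i)+u_i\cdot g+\tilde O\big(|W_i|^3/\Lambda+|W_i|/M\big),\\ \dot W_i&=a_iV\big(g+\nabla G(u_i)\big)+|a_i|\,\tilde O\big(|W_i|^2/\Lambda+1/M\big),\\ \dot V&=\textstyle\sum_{i\le l}a_iW_i\nabla G(u_i)^{\mathsf T}+\tilde O(1/\Lambda).\end{aligned}\tag{4.4}$$

So $V$ and the awake neurons follow the gradient flow of $\mathcal N_l$, with forcing $\tilde O(1/\Lambda)$.

**Step 2: awake neurons.** Call a state *axial* if $W_i=\omega_io_i$ for awake $i$ and $V=\mathsf O\operatorname{diag}\big((1+\omega_p^2)^{1/2}\big)$, where the remaining $\omega_p$ vanish. Define $\omega_l^\circ$ by $\omega\sqrt{1+\omega^2}=\rho_l$.

We show that the state stays within $\delta$ of an axial one, that its total length is $O(1)$, and that $(a_l,\omega_l)=(a_l^\circ,\omega_l^\circ)+\delta$ after $t_l$. We argue by induction on $l$, using

$$\mathsf W_l(t_l')=\nu_l\xi_lL^4o_l+O(L). \tag{4.5}$$

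Step 3 derives (4.5) from the present claims up to time $t_l'$ only.

*Waiting.* Apply Proposition 3.6 with $l-1$ neurons, starting when neuron $l-1$ has come within $\delta$ of its limit. For $l=1$, start at $t=1$. The initial value of $X$ is $\delta$. Until $t_l'$, (3.4) gives $|\mathbf p|\lesssim\sqrt\Lambda L^4(\bar a_1/\Lambda)^2$. So the length of this period is $\delta$.

*Growth.* Let $\omega=W_l\cdot o_l$ and $\zeta=|W_l-\omega o_l|/\omega$. Their initial values are $\omega_{\rm in}\asymp L^4\bar a_1/\Lambda$ and $O(L^{-3})$. Let $\eta$ be the distance of $V$ and $(y_i')_{i<l}$ from their previous limits, ignoring the entry $o_l^{\mathsf T}Ve_l$. That entry is controlled by (4.3).

Assume $\eta+\zeta=o(1)$ and $\omega\le r_0$, where $r_0$ is a small constant. By (3.3), teacher neuron $l$ and student neuron $l$ contribute to $\nabla G(u_l)$ a multiple of $e_l$ plus $O(\omega^3)u_l$. All other terms contribute $O((\eta+\zeta)^2\omega^2)$. While $|g|=o(\omega^2)$, equation (4.4) therefore gives

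$$\dot\omega\simeq\lambda_la_l\omega^2,\qquad \dot a_l\simeq\tfrac13\lambda_l\omega^3,\qquad \omega\frac{d\zeta}{d\omega}\le-\frac\zeta2+C\Big(\eta+\delta+\frac{|g|}{\omega^2}\Big). \tag{4.6}$$

Here $\simeq$ allows a factor $1+O(r_0)$. In particular, $d(a_l^2)/d(\omega^2)\in[\frac14,\frac12]$ and $a_l\ge\omega/2$. The time needed to reach $r_0$ is $O(1/(\bar a_l\omega_{\rm in}))=O(T/L^4)$.

For $\omega\le\Lambda^{-1/8}$, Proposition 3.6 still applies, with an extra term $O(a_l\omega^2)$ in $|\mathbf p|$. Hence the length and $\eta$ are $\delta$, and $|g|\lesssim L^{-4}\omega_{\rm in}^2+\delta\omega^2$. By (4.6), $\zeta\lesssim L^{-3}(\omega_{\rm in}/\omega)^{1/2}+\delta$. This is $\delta$ at the end of the period.

The remaining growth takes time $O(\Lambda^{1/4})$, and there $|g|/\omega^2=\delta$ by (4.2). Let $\mathsf d$ be the distance of $(a_i,u_i)_{i<l}$ from the minimum of $\mathcal N_{l-1}$. These variables follow a gradient flow of $\mathcal N_{l-1}$ in a metric bounded above and below. By (3.3) and (4.4), the forcing is $O((\eta+\zeta)a_l\omega^3)+\tilde O(1/\Lambda)$.

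The same quantity plus $C\mathsf d$ bounds $\dot\eta$. Since $\int a_l\omega^3dt=O(r_0^2)$, strong convexity gives

$$\int\mathsf d\,dt+\sup\eta\le\delta+Cr_0^2\sup(\eta+\zeta).$$

Also, (4.6) gives $\sup\zeta\le\delta+C\sup\eta$. For small $r_0$, both $\eta$ and $\zeta$ are therefore $\delta$.

*Transition.* At $\omega=r_0$ we have $a_l\in[r_0/3,r_0]$, and the state is within $\delta$ of an axial state. The gradient flow of $\mathcal N_l$ preserves axial states and fixes the earlier neurons. In the variables $a_l$ and $\rho=\omega\sqrt{1+\omega^2}$, it is the system of Proposition 4.1. For small $r_0$, it starts with $N<N(0,0)$.

Apply Gronwall's inequality for a time $c\log\Lambda$, with $c$ small. The true state stays within $\delta$ of this orbit and arrives within $\delta$ of its limit, long before $t_l$. In the last two periods, the awake part has length $O(1)$ and the dormant part has length $\tilde O(\Lambda^{-1/4})$. This completes the induction.

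**Step 3: dormant neurons.** By (4.2) and (4.4), $|a_i-\bar a_i|=\tilde O(\bar a_1/\Lambda^2)$. Put $\mathsf w_i=\mathsf O^{\mathsf T}\mathsf W_i$. By Step 2 and (3.3), $\nabla G(u_i)$ is a diagonal quadratic function of $u_i$, up to $\delta|u_i|^2$. Integrating (4.4) gives

$$\mathsf W_i=\xi_i\,\mathsf O(q+\mathsf v_i)+\delta,\qquad \mathsf v_{ip}(t)=\frac1T\int_1^t\lambda_p(t')\,\mathsf w_{ip}^2\,dt' .$$

The term $q=\Lambda\int_0^t\mathsf O^{\mathsf T}Vg$ is common to all neurons.

We determine $q$ from the fact that $g=\delta$. This says that $\sum_{i>k}a_iu_i$ equals, up to $\delta$, the linear coefficient of the teacher minus that of the awake neurons. Since $\sum_{i>k}a_iW_i=T^{-1}\sum_{i>k}\xi_i\mathsf W_i+\delta$, we obtain

$$\mathsf w_{ip}(t)=\xi_i\Big[\nu_p(t)+\frac1T\int_1^t\lambda_p(t')\Big(\mathsf w_{ip}^2-\sum_{j>k}\pi_j\mathsf w_{jp}^2\Big)dt'\Big]+\delta . \tag{4.7}$$

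The functions $\nu_p(t)$ and $\lambda_p(t)$ are bounded. They equal $\nu_p$ and $\lambda_p$ before $t_p'$, and vanish after $t_p$. They vanish identically for $p\notin\{1,\dots,k\}$. At $t=1$, this proves statement 1.

For $t\le t_p'$, the functions $\nu_p\xi_iz_i(\kappa_pt/T)$ also satisfy (4.7). Apply Gronwall's inequality first to the closed system $i>k$, in the maximum norm, and then to each dormant $i\le k$. By Proposition 4.2, errors grow by a factor $e^{O(\log L)}$. Hence

$$\mathsf w_{ip}=\nu_p\xi_iz_i(\kappa_pt/T)+\delta .$$

This is $O(L)$ for $i>p$. It is $O(1)$ for dormant $i<p$, because then $\kappa_pt/T\le1-c$.

After $t_p'$, the maximum $\mathsf m$ of $|\mathsf w_{ip}|$ over dormant neurons satisfies $\mathsf m(t)\le CL+CT^{-1}\int_{t_p'}^{\min(t,t_p)}\mathsf m^2$. Since $t_p-t_p'=T/L^3$, it stays $O(L)$. This proves (4.5) and improves the second-layer bounds in (4.1).

**Step 4: the first layer.** By (3.2) and Step 2, $\int|\Gamma|=O(1)$. So (3.1) gives

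$$y_j(t)=\mathcal A_tv_j(0)+\delta/\sqrt M$$

for one bounded linear map $\mathcal A_t$. This improves the last bound in (4.1). Condition (S) follows from Steps 2 and 3, so the continuity argument is complete. ∎

For later use, multiply the last identity by $v_j(0)^{\mathsf T}$ and sum over $j$. By Step 2, we may replace $\mathcal A_{t_k}$ by the deterministic map

$$\mathcal Av=\Big(\operatorname{diag}\big((1+\omega_p^{\circ2})^{1/2}\big)v,\ \ (\omega_1^\circ v_1,\dots,\omega_k^\circ v_k,0,\dots,0)\Big). \tag{4.8}$$

Here $v_p$ are the coordinates of $v$, and $\omega_p^\circ=0$ for $p\notin\{1,\dots,k\}$.

## 5. Condensation of the First Layer

### 5.1. Blow Up

From now on we use Proposition 3.6 with $l=k$. Put

$$\phi_l=a_l^\circ\sigma'(\rho_lx_l),\qquad \Phi=\sum_lb_l^\circ\phi_l,\qquad \psi_0=\psi_{\rho_0e_0}.$$

By Assumption 3.1, $\mathbb E\Phi=0$. Let $\mathcal S$ be the span of all $x_p$, $\sigma(\rho_lx_l)$ and $\phi_lx_p$. This is the tangent space of $F_\mu$ at $\mu^\circ$. Let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$.

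The function $\psi_0$ is orthogonal to $1$, $x_0$ and $x_0^2$. Hence $\Phi\psi_0\perp\mathcal S$. Since $\mathbb E\Phi=0$, it is also orthogonal to every cubic polynomial.

Expanding (1.1) shows that $f^*-F_{\mu^\circ}$ equals $s\Phi\psi_0+O(s^2)$ plus an element of $\mathcal S$ of size $O(s)$. The component of $r$ in $\mathcal S$ is determined by $\mathbf q$. So suppose that $\Delta=\Delta_0+O(\epsilon)$, where $\Delta_0$, $\nabla_x\Delta_0$, $\epsilon$ and $\mathbf q$ are $O(s^{1-o(1)})$. Then Proposition 3.6 and (E1) give

$$r=s\Phi\psi_0-\Pi\Delta_0+O\big(s^{2-o(1)}+\epsilon+|\mathbf q|\big). \tag{5.1}$$

Throughout this subsection we assume, and then improve, the bound

$$|y_i'|\le\Lambda/\sqrt m\qquad(i>k). \tag{5.2}$$

At $t_k$ these neurons have size $O(\sqrt{\Lambda L/m})$. Suppose that $|\mathbb E_nr\chi(h_i)|\le\mathsf t|W_i|^3$ and $|\mathbb E_nr\chi'(h_i)x|\le\mathsf t|W_i|^2$. Then

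$$|\dot y_i'|\lesssim\big(|g|+\|r\|_nY+\mathsf t\Lambda^2/m\big)|y_i'| . \tag{5.3}$$

Define $\kappa_0>0$ and a unit vector $\hat\kappa\in\mathbb R^m$, supported on the first $k$ coordinates, by

$$\kappa_0\hat\kappa_l=-\mathbb E[\psi_0x_0^3]\;\mathbb E[\Phi\phi_l].$$

This vector is nonzero because $\sum_lb_l^\circ\mathbb E[\Phi\phi_l]=\mathbb E\Phi^2>0$. For $y=(v,w)$, put $\alpha=\hat\kappa\cdot w$ and $v_0=v\cdot e_0$. The effective dynamics of the first layer is the gradient ascent of $E=\alpha v_0^3/3$:

$$\alpha'=v_0^3/3,\qquad v_0'=\alpha v_0^2 . \tag{5.4}$$

It conserves $\alpha^2-v_0^2/3$. It blows up exactly on the open cone where $v_0\neq0$ and $\alpha\operatorname{sgn}v_0>-|v_0|/\sqrt3$. Its blow-up time $\mathsf T(y)$ is even, smooth on this cone, and homogeneous of degree $-2$. With the value $\infty$ elsewhere, $\mathsf T$ is continuous.

Every solution that blows up converges in direction to the line

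$$\mathcal L=\{v=v_0e_0,\ w=v_0\hat\kappa/\sqrt3\}.$$

The field points strictly into every sufficiently narrow cone around $\mathcal L$, since the conserved quantities stay fixed while $|y|$ grows. Put $\mathsf T_*=\min_{|v|\le1}\mathsf T(\mathcal Av)$.

**Proposition 5.1 (race in the first layer).** Outside an event of probability $\vartheta/4$, there is a first-layer neuron, relabelled $1$, and a time

$$t^*=(1+o(1))\frac{\mathsf T_*M}{2\kappa_0s\log M}$$

with the following properties. On $[t_k,t^*]$ the length is $O(1/L)$, the neurons $y_i'$ with $i>k$ grow by a bounded factor, and $|y_j|=O(L/\sqrt M)$ for $j\ne1$. At $t^*$, the angle between $y_1$ and $\mathcal L$ is $o(1)$, and $|y_1|=s^{-1/10}\sqrt{2\log M/M}$.

*Proof.* **Step 1: effective dynamics.** Put $\tilde y_j=y_j\sqrt{M/(2\log M)}$. Measure time $\tilde t$ from $t_k+L^2$, in units of $M/(2\kappa_0s\log M)$. Stop when $\max_j|\tilde y_j|=s^{-1/10}$ or $\tilde t=2\mathsf T_*$.

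Assume (5.2), and assume that the length since $t_k$ is at most $L^{-1/2}$. Then (S) holds and $Y,Y_k\le m^{-1+o(1)}$. By Proposition 3.6, $\Delta$ and $X$ are $O(m^{-1/2})$. During the first $L^2$ units of time, all relative changes are $\delta$, and the exponential term in that proposition becomes negligible.

By (5.1), $r=s\Phi\psi_0+O(s^{2-o(1)})$. Orthogonality to cubic polynomials has two consequences. First, we may take $\mathsf t=s^{2-o(1)}$. Second, the entries $w_i$ with $i>k$ drop out of the leading term of $\mathcal E$, so

$$\nabla\mathcal E(y_j)=s\kappa_0\nabla E(y_j)+O(s^{3/2}|y_j|^3).$$

The first line of (3.4) now gives $|\mathbf p|\lesssim s(Y+1/M)$. By Proposition 3.6 and (3.2),

$$\tilde y_j'=\nabla E(\tilde y_j)+\tilde{\mathcal G}\tilde y_j+O(s^{1/2}|\tilde y_j|^3),\qquad \|\tilde{\mathcal G}\|\lesssim(1+M\sup Y)/L .$$

While $\|\tilde{\mathcal G}\|\le1$, neurons that start with $|\tilde y_j|\le c$ grow by a bounded factor. By (E2), they contribute $O(M^{-2})$ to $Y^2$, and the others contribute $M^{-2-c'+o(1)}$. Hence $Y=O(1/M)$ and $\|\tilde{\mathcal G}\|=O(1/L)$. So the length is $O(1/L)$, and (5.3) improves (5.2).

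**Step 2: the leading candidates.** By (4.8), $\tilde y_j$ starts at $\mathcal A\tilde v_j+\delta$, where $\tilde v_j=v_j(0)\sqrt{M/(2\log M)}$. The times $\mathsf T_j=\mathsf T(\mathcal A\tilde v_j)$ are independent and identically distributed.

The coordinates $\alpha$ and $v_0$ of $\mathcal A\tilde v_j$ are independent Gaussians. In polar coordinates, $2\log M/\mathsf T_j$ is therefore a mixture of exponential variables with bounded means, with an atom at zero. Its hazard rate decreases, so it is bounded on $[1,\infty)$.

Relabel so that $\mathsf T_1\le\mathsf T_2\le\cdots$. Conditioning on the second largest of these variables shows that, outside an event of probability $\vartheta/4$,

$$\mathsf T_1=\mathsf T_*+o(1),\qquad \mathsf T_2-\mathsf T_1\ge c/L .$$

The minimizer that defines $\mathsf T_*$ is unique up to sign. Indeed, it is a unit vector in the plane that determines $(\alpha,v_0)$, and it has $\alpha v_0\ge0$. For such data,

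$$\mathsf T=\int_1^\infty z^{-2}\Big[v_0^2\Big(\alpha^2+\tfrac13v_0^2(z^2-1)\Big)\Big]^{-1/2}dz .$$

This is strictly convex in $(\alpha^2,v_0^2)$, and the norm constraint is linear in these variables. By (E2), all neurons with $\mathsf T_j\le\mathsf T_1+L^{-1/2}$ therefore start within $o(1)$ of $\pm\tilde y_1$.

**Step 3: the gap survives.** The perturbation $\tilde{\mathcal G}$ is of the same order as the gap, so we use that it is common to all neurons.

By continuous dependence, neurons with $\mathsf T_j\ge3\mathsf T_*$ stay bounded. The others follow (5.4) up to $o(1)$ while they are bounded, and then stay in an arbitrarily narrow cone around $\mathcal L$. For them, $\mathsf T(\tilde y_j)\asymp|\tilde y_j|^{-2}$ and

$$\tilde t+\mathsf T(\tilde y_j)=\mathsf T_j+I_j+\delta,\qquad I_j=\int_0^{\tilde t}\nabla\mathsf T(\tilde y_j)\cdot\tilde{\mathcal G}\tilde y_j .$$

The integrand is $O(1/L)$ and is even in $\tilde y_j$. In particular, the race stops at $\tilde t=\mathsf T_*+o(1)$.

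Suppose $\mathsf T_j\le\mathsf T_1+L^{-1/2}$, and fix $\epsilon>0$. Until time $\mathsf T_*-\epsilon$, we have $\tilde y_j=\pm\tilde y_1+o(1)$. The remaining time contributes $O(\epsilon/L)$ to both integrals. Thus $I_j-I_1=o(1/L)$. For larger $\mathsf T_j$, the bound $I_j=O(1/L)$ suffices.

In both cases $\mathsf T(\tilde y_j)\ge c/(2L)$ for $j\ne1$, so $|\tilde y_j|=O(\sqrt L)$. Neuron 1 is therefore the one that stops the race. ∎

Change the sign of $y_1$, if necessary, so that $v_1\cdot e_0>0$. Define

$$\rho=|v_1|,\qquad B_l=\rho^3W_{l1}\quad(1\le l\le k),\qquad B_0=\rho^3\sum_{i>k}a_iW_{i1}.$$

**Proposition 5.2 (blow up).** There is a time $t^{**}\le t^*+CMs^{-4/5}$ with the following properties. On $[t^*,t^{**}]$ the length is $o(1)$, and the neurons $y_j$ with $j\ne1$ and $y_i'$ with $i>k$ grow by a bounded factor. At $t^{**}$,

$$|y_1|=O(s^{1/4}),\qquad v_1/\rho=e_0+o(1),\qquad \mu=\mu^\circ+O(s^{1-o(1)}).$$

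Moreover, with a constant independent of $\rho_0$,

$$\|r\|_n+|B_0|+\sum_{l=1}^k|B_l-s\rho_0^3b_l^\circ|\le Cs\rho_0^5 .$$

*Proof.* **Step 1: the limiting energy.** Write $y=(v,w)=s^{-1/4}y_1$, and use the time $s^{3/2}t$. Put

$$\mathsf D(w)=\sum_{l\le k}w_l\phi_l+\sum_{i>k}a_i(t^*)w_i,\qquad \mathcal H(y)=\tfrac12\mathbb E\Big(\Phi\psi_0+\tfrac13\Pi\big[\mathsf D(w)(v\cdot x)^3\big]\Big)^2 .$$

Assume (5.2) and $|y_j|\le L^2/\sqrt M$ for $j\ne1$. Assume also that the original length since $t^*$ is at most $s^{0.19}$, that $|y|\le C_1$, and that all earlier values of $|y|$ are at most $C_1|y|$. Here $C_1$ is a large constant.

Since $\|r\|_n=O(s)$, the second line of (3.4), Proposition 3.6 and (3.2) give

$$X+|\dot\theta|+|\Gamma|\le s^{1-o(1)}\big(|y_1|^3+1/M\big). \tag{5.5}$$

As $M|y_1|^2\gtrsim s^{-1/5}$, the term $\mathcal Gy_1$ is at most $s^{1/5-o(1)}\cdot s|y_1|^3$. Apply (5.1) with $\Delta_0=-\frac s3\mathsf D(w)(v\cdot x)^3$ and $\epsilon=s^{1.19}$. Then (3.1) becomes

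$$y'=-\nabla\mathcal H(y)+O(s^{1/6}|y|^3). \tag{5.6}$$

**Step 2: its structure.** Write $v=v_0e_0+v_\perp$, and expand in Hermite polynomials of $x_0$. The projection $\Pi$ preserves each degree. It also annihilates $\mathsf D(w)\,v\cdot x$, so $(v\cdot x)^3$ may be replaced by its third Hermite component. Let $c_3=-\frac13\rho_0^3+O(\rho_0^5)$ be the coefficient of $x_0^3-3x_0$ in $\psi_0$. We obtain

$$\mathcal H=\mathcal H_>+\mathcal H_3+\mathcal H_<,\qquad \mathcal H_3=3\,\mathbb E\big(c_3\Phi+\tfrac13v_0^3\mathsf D(w)\big)^2 .$$

The term $\mathcal H_>=O(\rho_0^{10})$ is constant. The term $\mathcal H_<$ is a sum of three nonnegative polynomials, homogeneous in $v_\perp$ of degrees $2$, $4$ and $6$. Hence $v_\perp\cdot\nabla_v\mathcal H\ge0$ and $|\nabla_w\mathcal H_<|\lesssim\Lambda|y|^5|v_\perp|^2$.

Let $w_\perp$ be the projection of $w$ onto $\ker\mathsf D$. Since $1,\phi_1,\dots,\phi_k$ are linearly independent, $\mathbb E\,\mathsf D(w)^2\ge c|w-w_\perp|^2$. The field $-\nabla\mathcal H$ conserves $w_\perp$ and $Q=|w|^2-|v|^2/3$, and it does not increase $|v_\perp|$.

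**Step 3: growth.** Put $\mathsf e=|v_\perp|+|w_\perp|+|Q|^{1/2}$ and $\mathcal D=\mathcal H(0)-\mathcal H(y)$. Always $\mathcal D\le\kappa_0E\le C|y|^4$. Initially, $\mathsf e=o(|y|)$ and $\mathcal D\asymp|y|^4$.

Let $t^{**}$ be the first time at which $\mathcal H_3=\rho_0^{10}$. Until then, assume $\mathsf e\le|y|/10$ and $|v_\perp|\le s^{1/10}$. Then $v_0\asymp|w-w_\perp|\asymp|y|$, and $\mathcal H\le\mathcal H(0)$ implies $|y|\le C$.

Since $\Phi$ lies in the range of $\mathsf D$, we have $|\nabla_w\mathcal H_3|\ge c|y|^3$. This dominates $\nabla_w\mathcal H_<$ and the error in (5.6). Therefore

$$\mathcal D'\ge c|y|^3|y'|\ge c|y|^6\ge c\,\mathcal D^{3/2}.$$

So $t^{**}$ is reached within rescaled time $C\mathcal D(t^*)^{-1/2}$. This is the stated bound.

The same inequalities give

$$\int|y|^3\lesssim\int|y'|\lesssim\mathcal D^{1/4}\lesssim|y|.$$

Hence all earlier values of $|y|$ are $O(|y|)$, and $\int|y|^4\lesssim|y|^2$. By (5.6) and Step 2, $\mathsf e=o(|y|)$ and $|v_\perp|=O(s^{1/6})$.

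Integrating (5.5) bounds the original length by $s^{1/5-o(1)}$. By (3.1), and by (5.3) with $\mathsf t=O(s)$, the relative change of every other small neuron has the same bound. All assumed bounds are now improved.

At $t^{**}$ we have $\|r\|_n^2=2s^2(\mathcal H+o(1))$ and $\mathcal H_<=o(1)$. The remaining claims follow from $\mathcal H_3=\rho_0^{10}$ and Proposition 3.6. ∎

### 5.2. Recovery of the Teacher

**Theorem 5.3 (complete condensation).** Suppose that Assumption 3.1 holds, and let $\vartheta\in(0,1)$. There is $K$ such that, under Assumption 3.2, the following hold with probability at least $1-\vartheta$, up to the order and signs of the neurons.

1. For all $0\le t\le m^{11/10}$,
$$\max_{j>1}|(v_j,W^j)|\le m^{-1/3},\qquad \max_{i>k}|(a_i,W_i)|\le m^{-1/3}.$$

2. Put $t_{k+1}=\mathsf T_*M/(2\kappa_0s\log M)$. Then $2t_{k+1}<m^{11/10}$. For $(1+\vartheta)t_{k+1}\le t\le m^{11/10}$ and all $l\le k$,
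$$|a_l-a_l^*|+|W_{l1}-sb_l^*|+|v_1-v^*|+\Big|\sum_{j>1}W_{lj}v_j-u_l^*\Big|\le m^{-1/3},$$
$$\big(\mathbb E(f_\theta-f^*)^2\big)^{1/2}\le m^{-1/3}.$$

*Proof.* It remains to follow the flow after $t^{**}$. At that time $v_1$ is still close to zero. We use coordinates in which the student is nevertheless close to the teacher.

**Step 1: local coordinates.** Put $\tau=\rho^2$ and $e=v_1/\rho$, and let $H=\tau^{-3/2}\chi(\sqrt\tau\,e\cdot x)$. This function is smooth up to $\tau=0$. Define

$$\bar F=\beta\cdot x+B_0H+\sum_{l\le k}a_l\,\sigma(u_l\cdot x+B_lH),\qquad \bar R=\tfrac12\|\bar F-f^*\|_n^2 .$$

Let $S=s|v^*|^3$. The teacher has this form, with $\beta=0$, $B_0=0$, $B_l=Sb_l^*$, $u_l=u_l^*+sb_l^*v^*$ and $\tau^*=|v^*|^2$.

Let $\Xi$ be the difference between the student's coordinates and the teacher's, with $e$ taken in a chart of the sphere. Divide all its components except those of $\tau$ and $e$ by $S$. When all $B_l$ vanish, $\bar F$ does not depend on $(\tau,e)$. Hence $(\bar F-f^*)/S$ has second derivatives $O(1)$ in $\Xi$, uniformly in $s$ and $\rho_0$.

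As $s,\rho_0\to0$, its first derivatives at $\Xi=0$ tend to nonzero multiples of

$$x_p,\quad \sigma(\rho_lx_l),\quad \phi_lx_p,\quad x_0^3,\quad \phi_lx_0^3,\quad \Phi x_0^5,\quad \Phi x_0^2x_p\ \ (p\ne0).$$

The first three families are linearly independent, by the proof of Proposition 3.6. Comparing the coefficients of $x_0^5$, $x_0^3$ and $x_0^2$ shows that the whole list is independent. By (E1), there is $r_1>0$, independent of $\rho_0$, such that

$$\bar R\asymp S^2|\Xi|^2,\qquad \Xi\cdot\nabla_\Xi\bar R\ge cS^2|\Xi|^2\qquad\text{for }|\Xi|\le r_1 . \tag{5.7}$$

At $t^{**}$, Proposition 5.2 shows that the $B$, $\tau$ and $e$ components of $\Xi$ are $O(\rho_0^2)$. Its bound on $\|r\|_n$, with the independence above, gives the same for the $\mu$ components. Thus $|\Xi|\le C\rho_0^2$.

Choose $\bar\rho$ so that this is much smaller than $r_1$. Since $R$ decreases, $\Xi$ then stays small for as long as $\|f_\theta-\bar F\|_n=o(s)$. From here on, constants may depend on $\rho_0$.

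**Step 2: the other neurons stay small.** We work on $[t^{**},t^{**}+s^{-C_*}]$, where $C_*$ is fixed in Step 4. The energy inequality

$$|\theta(t)-\theta(t')|^2\le(t-t')\,R(t') \tag{5.8}$$

gives $|\theta|\le m^{o(1)}$ on this interval.

Assume that all $y_j$ with $j>1$ and all $y_i'$ with $i>k$ have size at most $m^{-0.49}$. Call a quantity *tiny* if it is $O(m^{-0.95})$. Then $f_\theta-\bar F$ is tiny. By Proposition 3.4, each $J$-product of two such neurons in the same layer changes by at most $m^{-1.96+o(1)}$.

We use an elementary inequality. If $\mathsf P\in\mathbb R^{(d+m)\times d}$ and $\mathsf P^{\mathsf T}J\mathsf P\succeq I/2$, then

$$|y|^2\lesssim|\mathsf P|^2\big(|\mathsf P^{\mathsf T}Jy|^2+|y^{\mathsf T}Jy|\big).$$

To see this, complete $\mathsf P(\mathsf P^{\mathsf T}J\mathsf P)^{-1/2}$ by hyperbolic rotations to a $J$-orthogonal matrix of operator norm $O(|\mathsf P|)$. Then write $y$ in that basis.

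Take $\mathsf P=\sum_{j>1}y_jv_j(0)^{\mathsf T}$. By (4.3), the length bounds and the conservation laws, $\mathsf P^{\mathsf T}J\mathsf P=I+o(1)$. Also, $\mathsf P^{\mathsf T}Jy_j$ changes by at most $m^{-1.46+o(1)}$. Hence $|y_j|\le m^{-1/2+o(1)}$ for $j>1$.

The same argument with $\mathsf P=\Lambda^{-1}\sum_{i>k}\bar a_iy_i'$ treats the second layer. This improves the assumed bounds. The two lower bounds on $\mathsf P^{\mathsf T}J\mathsf P$ also give

$$\sum_{j>1}v_jv_j^{\mathsf T}\succeq I/2,\qquad \sum_{i>k}a_i^2\ge\Lambda/2 .$$

Using only the columns $j>1$ in (3.2), we obtain

$$|\Gamma|+|\partial_\mu\bar R|\lesssim|\dot\theta|+\text{tiny}. \tag{5.9}$$

**Step 3: the inner neuron does not degenerate.** We must exclude that $\rho\to0$ while the outgoing weights diverge. Write $w=W^1$ and $b=(W_{l1})_{l\le k}$. By Step 1, $|b|\rho^3\asymp s$ and $|\sum_{i>k}a_iw_i|\lesssim|b|$.

The matrix $(W_i\cdot W_{i'}-a_ia_{i'})_{i,i'>k}$ is bounded above by $o(1)I$ at $t^{**}$, and it changes by a tiny amount. So the part of $(w_i)_{i>k}$ orthogonal to $(a_i)_{i>k}$ is $o(1)$. Hence $|w|\le C|b|+o(1)$.

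We claim that $|b|<1$ throughout. Initially $|b|=o(1)$. If the claim fails, then for any small constant $b_->0$ there is an interval on which $|b|$ goes from $b_-$ to $1$, staying between these values. On this interval $\rho\asymp s^{1/3}$, and $Q=|w|^2-\rho^2/3$ satisfies $Q\asymp|b|^2$.

Up to a tiny error, $-\nabla\mathcal E(y_1)$ is the gradient of $\bar R$ in $y_1$ through $(B,\tau,e)$, with $\mu$ fixed. By (3.1) and (5.9), as long as $|b|\le1$,

$$\rho^3|\partial_B\bar R|+\rho^{-1}|\partial_e\bar R|+\rho^{-1}\big|3B\cdot\partial_B\bar R+2\tau\partial_\tau\bar R\big|\lesssim|\dot\theta|+\text{tiny}. \tag{5.10}$$

So every component of $\nabla_\Xi\bar R$ other than $\partial_\tau\bar R$ is $O(|\dot\theta|+\text{tiny})$. On our interval $\tau\le\tau^*/2$. The second inequality in (5.7) then gives

$$\partial_\tau\bar R\le-cs^2+C|\dot\theta| .$$

The $B$-derivatives cancel in $\dot Q$, because $B$ is linear in $w$ and cubic in $\rho$. Thus

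$$\begin{aligned}\dot Q&=\tfrac43\tau\,\partial_\tau\bar R+O(\rho|w||\Gamma|+\text{tiny})\\&\le-c\rho^2s^2+C\rho|w||\dot\theta|\le CQ\,|\dot\theta|^2/s^2 .\end{aligned}$$

Since $\int|\dot\theta|^2\le R(t^{**})\le Cs^2$, the quantity $Q$ grows by at most a constant factor, independent of $b_-$. This is a contradiction for small $b_-$. Hence $|b|<1$ and $\rho\ge cs^{1/3}$.

**Step 4: convergence.** By (5.7), (5.9), (5.10) and Step 3,

$$R\le s^{-C}\big(|\dot\theta|^2+m^{-1.9}\big),$$

where $C$ does not depend on $C_*$. Recall that $\dot R=-|\dot\theta|^2$. With $C_*=C+1$, the interval ends with $R\le m^{-1.88}$. By (5.7), the parameter errors in statement 2 and the test error are then at most $m^{-0.9}$.

This happens at time $(1+o(1))t_{k+1}=m^{1+o(1)}$. By (5.8), $\theta$ moves by at most $m^{-0.39}$ from then until $t=m^{11/10}$. Since $|\theta|\le m^{o(1)}$, all quantities in the theorem change by at most $m^{-0.39+o(1)}$.

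Together with Theorem 4.3 and Propositions 5.1 and 5.2, this proves both statements. ∎
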